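\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}

\title{Kernel splitting for undersampled oscillatory sums:\\
a power saving over the FFT and the butterfly algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K(x,y)=a(x,y)e^{i\omega\Phi(x,y)}$ be a kernel on $[0,1]^d\times[0,1]^d$ with a smooth amplitude and a smooth real phase. Existing fast algorithms sum such a kernel over $N$ points in about $N+\omega^d$ operations. The second term is paid even when the points are far too few to resolve the oscillations. We show that this term can be reduced by a power. For fixed $d$, every $\eta>0$ and every accuracy that is a fixed power of $1/\omega$, there is a $\delta>0$ such that the sums over arbitrary points can be computed deterministically in $O(N\omega^\eta+\omega^{d-\delta})$ operations of exact arithmetic. In particular, for fixed $\gamma>0$, any $V^{1-\gamma}$ outputs of a discrete Fourier transform of length $V$ with $V^{1-\gamma}$ nonzero inputs can be computed to such accuracy in polynomially fewer than $V$ operations. For the Helmholtz kernel and polynomially separated points on a piecewise smooth surface in $\R^3$, the cost is $O(N\omega^\eta+\omega^{2-\delta})$.

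The method is a multilevel splitting of the kernel into low-rank and sparse parts, in which locality is measured in the digits of the coordinates. The exponents $\delta$ that we obtain are very small, so the results concern asymptotic complexity rather than practical performance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Wave propagation, imaging and Fourier analysis all lead to sums
\begin{equation}\label{eq:sum}
u_i=\sum_{j=1}^N K(x_i,y_j)\rho_j,\qquad i=1,\dots,N,
\end{equation}
with an oscillatory kernel
\begin{equation}\label{eq:kernel}
K(x,y)=a(x,y)\,e^{i\omega\Phi(x,y)},\qquad x,y\in[0,1]^d .
\end{equation}
Here $\omega$ is large, and the amplitude $a$ and the real phase $\Phi$ are smooth. We call the $x_i$ targets, the $y_j$ sources and the $\rho_j$ charges. The phase $\Phi=x\cdot y$ gives the nonuniform Fourier transform of type 3. The Helmholtz kernel between two separated pieces of a surface has the form \eqref{eq:kernel} with $d=2$.

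Fast algorithms for \eqref{eq:sum} fall into two families: (a) grid-based methods, such as the nonuniform fast Fourier transform (FFT) \cite{DR,LG}, and (b) tree-based methods, such as the butterfly algorithm \cite{CDY,MB} and the high-frequency fast multipole method (FMM) \cite{wideband,EY,Rokhlin}. Up to logarithmic factors, both cost $N+\omega^d$ operations. Since $\omega^d$ is the order of the number of samples at the Nyquist rate, this is nearly optimal for resolved problems.

Our concern is the \emph{undersampled} case $N\ll\omega^d$, which arises for sparse arrays and sparse trigonometric polynomials. Here the cost of the fast algorithms does not go down. If $N\ge\omega^{d/2}$ points are spread evenly, then all boxes with side of order $\omega^{-1/2}$ are occupied, and a tree-based method visits every pair of them. Pruning the FFT saves a logarithmic factor \cite{SB}, and the recent improvement of the full transform \cite{OpenAI} saves a power of a logarithm. Larger savings are known for structured sets, such as curves and surfaces \cite{Ying} or sparse grids \cite{Hallatschek}. Sparse FFTs \cite{HIKP} solve a different problem, in which the output is known to be sparse and the algorithm chooses its samples. For arbitrary points, the best bound that we know of in the literature is $\min(N^2,N+\omega^d)$, up to logarithmic factors.

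We prove that $\omega^d$ is not the right cost anywhere in the undersampled range.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $\eta>0$ and $A>0$. There exist $\delta>0$, an integer $k$ and a deterministic algorithm with the following property. For all $a,\Phi\in C^k([0,1]^{2d})$ with $\Phi$ real, all $\omega\ge1$, and all sources, targets and charges, it computes the sums \eqref{eq:sum} with errors at most $C\omega^{-A}\|\rho\|_1$ in at most
\[
C\,\bigl(N\omega^{\eta}+\omega^{d-\delta}\bigr)
\]
operations. The constant $C$ depends only on $d,\eta,A$ and on a bound for the $C^k$ norms of $a$ and $\Phi$.
\end{theorem}

Operations are counted in exact arithmetic, and only point values of $a$ and $\Phi$ are used (section~\ref{sec:conv}). The theorem and its proof have the following consequences, each at any fixed inverse polynomial accuracy.

\begin{enumerate}
\item If $N\le\omega^{d-\gamma}$ for a fixed $\gamma>0$, then the choice $\eta=\gamma/2$ gives a cost $O(\omega^{d-\delta'})$, where $\delta'>0$ does not depend on the kernel. For $\omega^{d/2}\le N\le \omega^{d-\gamma}$ this is a power below both $N^2$ and $\omega^d$.
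\item Any $V^{1-\gamma}\times V^{1-\gamma}$ submatrix of the discrete Fourier transform (DFT) matrix of any order $V$ can be applied in $O(V^{1-\delta'})$ operations.
\item For the Helmholtz kernel and polynomially separated points on a piecewise smooth surface in $\R^3$, the cost is $O(N\omega^\eta+\omega^{2-\delta})$ (Theorem~\ref{thm:singular}). For $N\le\omega^{2-\gamma}$, this is asymptotically less than the length of one multipole expansion at the top of the FMM tree.
\item If the sources are at least $1/\omega$ apart, the kernel matrix is the sum of a matrix of rank $O(\omega^{d-\delta})$ and a matrix with $O(\omega^\eta)$ nonzero entries per row (Theorem~\ref{thm:split}).
\end{enumerate}

Our starting point is the dual-space multilevel kernel-splitting (DMK) framework of Jiang and Greengard \cite{JG} for nonoscillatory kernels. They write the kernel matrix as a telescoping \emph{sum} of matrices, which range from dense and low-rank to sparse. In their conclusions they contrast this with the compression of \emph{blocks} that underlies the FMM, and they leave the high-frequency regime open. We carry the first point of view to that regime. The splitting has to change, because an oscillatory kernel has no smooth far field. We therefore expand the coordinates in digits and split in the resulting space of dimension $O(\log\omega)$. There, concentration of measure does the work that decay does in DMK.

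Several ingredients come from elsewhere. Alman and Williams \cite{AW} used concentration of measure to split the Walsh--Hadamard matrix into low-rank and sparse parts, and Lemmas~\ref{lem:closure} and \ref{lem:twiddle} adapt their ideas. Alman \cite{Alman} extended such splittings to Kronecker products. Dvir and Liu \cite{DL} obtained exact splittings of the DFT matrix with rank $V/\exp(c_1(\log V)^{c_2})$, a saving smaller than any power. Alman and Li \cite{AL} multiply by $N\times N$ submatrices of Kronecker powers of a fixed DFT matrix in about $NV^{1/2-c}$ operations, where $V$ is the order of the full matrix. This is less than $V$ only for $N<V^{1/2+c}$. Closest in spirit is the algorithm of Alman and Vassilevska Williams \cite{AVW}, which computes selected entries of a thin matrix product faster than the product can be written down. Lemma~\ref{lem:lower} is known from sparse grids \cite{BZ} and from trimmed M\"obius inversion \cite{BHKK}. The combination of Good's prime factor mapping \cite{Good} with nearly lossless resampling in many dimensions appears in the work of Harvey and van der Hoeven \cite{HH}. Our contribution consists of two reductions: from the Fourier kernel to a Kronecker product with bounded factors, and from a general phase to the Fourier kernel. Each has to lose less than the small power gained at the end.

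Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:fourier} treats the Fourier kernel, and section~\ref{sec:general} treats general smooth and singular kernels. In section~\ref{sec:further}, we derive the matrix splitting and show that some smoothness is needed. Section~\ref{sec:concl} discusses limitations and open problems.

\section{Mathematical preliminaries and notation}\label{sec:prelim}

We write $\ex(t)=e^{2\pi i t}$ and $[B]=\{0,1,\dots,B-1\}$. For multi-indices, $|s|$ is the sum of the entries, which we call the \emph{weight} of $s$, and $s\le t$ is meant entrywise.

\subsection{Cost and accuracy}\label{sec:conv}

An \emph{operation} is an arithmetic operation, a comparison, an integer part, an evaluation of $\ex$, or an evaluation of one of the given smooth functions at a point. The charges enter our algorithms only through linear combinations. In Theorems~\ref{thm:main} and \ref{thm:singular}, integer parts are taken only of numbers of size $\omega^{O(1)}$.

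A matrix is \emph{applied with accuracy $\epsilon$} if each entry of its product with $\rho$ is computed with error $O(\epsilon)\|\rho\|_1$. A submatrix has \emph{size $N$} if it has at most $N$ rows and at most $N$ columns. Repetitions are allowed.

The large parameter is $B$ or $\omega$. Implied constants depend only on quantities that are declared fixed, and $\tO$ hides a fixed power of $\log B$. We may assume that the large parameter exceeds any given constant, since otherwise the output zero is accurate enough. Exponents $\delta$ are always taken to be at most $1$. Index sets are stored in digital search trees, so that a lookup costs $\tO(1)$.

\subsection{Interpolation}

\begin{lemma}\label{lem:interp}
Let $f\in C^k$ on a cube of side $h\le1$ in $\R^n$, and let $z\in[0,1]^n$ be the scaled coordinate on the cube. Let $\sum_\alpha c_\alpha z^\alpha$ interpolate $f$ on the tensor product Chebyshev grid with $k^n$ nodes. Then the interpolation error is $O(h^k)$, and $c_\alpha=O(h^{\min(|\alpha|,k)})$. The constants depend on $n$, $k$ and $\|f\|_{C^k}$.
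\end{lemma}

\begin{proof}
Write $f$ as its Taylor polynomial of degree $k-1$ at $z=0$ plus a remainder $O(h^k)$. Interpolation reproduces the polynomial, whose coefficients are $O(h^{|\alpha|})$. It acts on the values of the remainder by a fixed linear map.
\end{proof}

\subsection{Concentration}

Let $X$ be a sum of $n$ independent random variables, each confined to an interval of length $p$. Hoeffding's inequality \cite{Hoeffding} states that, for $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr(X-\mathbb{E}X\ge t)\le e^{-2t^2/(np^2)},\qquad
\Pr(X-\mathbb{E}X\le -t)\le e^{-2t^2/(np^2)} .
\end{equation}

\subsection{Tensor product transforms on lower sets}

Let $\cX=[p_1]\times\dots\times[p_n]$, with all $p_\nu\le p$. A set $\cS\subset\cX$ is a \emph{lower set} if $t\in\cS$, $s\in\cX$ and $s\le t$ imply $s\in\cS$.

\begin{lemma}\label{lem:lower}
For $\nu=1,\dots,n$, let $L_\nu$ be lower triangular and $U_\nu$ upper triangular, both of order $p_\nu$. The principal submatrix of $L_1U_1\otimes\dots\otimes L_nU_n$ on a lower set $\cS$ can be applied exactly with $O(np|\cS|)$ arithmetic operations and lookups.
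\end{lemma}

\begin{proof}
Apply $U_1,\dots,U_n$ and then $L_1,\dots,L_n$, each along its own coordinate. Each $U_\nu$ maps vectors supported in $\cS$ to vectors supported in $\cS$. For each $L_\nu$, the output on $\cS$ depends only on the input on $\cS$. Hence no entry outside $\cS$ is ever needed.
\end{proof}

\section{The Fourier kernel}\label{sec:fourier}

We first treat Kronecker products of small DFT matrices. We then reduce the Fourier kernel to such a product by gridding in dimension $O(\log B)$.

\subsection{Pruning a Kronecker product}

Let $\cX$ be as above, and let $\mu=\sum_\nu(p_\nu-1)/2$ be the mean weight of its elements.

\begin{lemma}\label{lem:closure}
Any $N$ elements of $\cX$ of weight at most $\mu$ generate a lower set with at most $4^nN+e^{-2n/p^2}|\cX|$ elements.
\end{lemma}

\begin{proof}
By \eqref{eq:hoeffding}, at most $e^{-2n/p^2}|\cX|$ elements have weight at most $\mu-n$. Suppose that $|s|>\mu-n$ and that $s\le t$ for one of the given elements $t$. Then $t-s$ is a nonnegative integer vector of weight less than $n$. There are at most $\binom{2n}{n}\le4^n$ such vectors.
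\end{proof}

Let $F_p=[\ex(st/p)]_{s,t\in[p]}$ denote the DFT matrix of order $p$.

\begin{lemma}\label{lem:kron}
Fix $p$, and let $p_1,\dots,p_n\le p$. Any submatrix of size $N$ of $F_{p_1}\otimes\dots\otimes F_{p_n}$ can be applied exactly in
\[
O\Bigl(n^{O(1)}\bigl(4^nN+e^{-2n/p^2}|\cX|\bigr)\Bigr)
\]
operations.
\end{lemma}

\begin{proof}
The reflection $s_\nu\mapsto p_\nu-1-s_\nu$ in all coordinates changes the weight $|s|$ to $2\mu-|s|$. Divide the rows into those of weight at most $\mu$ and the rest, and relabel the rest by the reflection. Do the same for the columns. This gives four blocks, in each of which all indices have weight at most $\mu$.

Each block is a submatrix of a Kronecker product whose factors are the $F_{p_\nu}$, possibly with the order of the rows or columns reversed. A leading principal submatrix of such a factor has entries $z_s^t$, where the $z_s=\ex(s/p_\nu)$ are distinct and $t$ runs over consecutive integers. Up to scaling and ordering it is a Vandermonde matrix, so it is nonsingular. Each factor therefore has an LU factorization without pivoting.

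For each block, list the lower set generated by its row and column indices, by repeatedly lowering one coordinate. Then apply Lemmas~\ref{lem:lower} and \ref{lem:closure}.
\end{proof}

\begin{remark}
The saving at this stage need not be tiny. Take the Walsh--Hadamard matrix of order $V=2^n$ and $N=\sqrt V$, and cut at weight $0.354n$ in the proof of Lemma~\ref{lem:closure}. With $h$ the binary entropy, the lower set has at most $2^{h(0.354)n}+2N\,2^{h(0.292)n/2}$ elements. The cost is then $O(V^{0.94})$.
\end{remark}

\subsection{Gridding with almost no oversampling}

A nonuniform FFT usually oversamples by a factor of two in each dimension. In dimension $O(\log B)$, this would cost far more than Lemma~\ref{lem:kron} gains. We use a factor close to one, together with a hyperbolic cross as the stencil.

\begin{lemma}\label{lem:grid}
Fix integers $J,Q\ge2$ and $0<\theta\le1/2$, and let $q=\lceil(1-\theta)Q\rceil$. For $m,H\ge1$, let
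\[
\cH=\Bigl\{r\in\Z^m:\ \prod_{\nu=1}^m(1+|r_\nu|)\le H\Bigr\}.
\]
Then $|\cH|\le3^mH^2$. For each $t\in\R^m$ there are weights $c_r(t)$, each computable in $O(m)$ operations, such that for all $z\in[q]^m$,
\begin{equation}\label{eq:grid}
\Bigl|\ex(t\cdot z)-\sum_{r\in\cH}c_r(t)\,\ex\Bigl(\frac{(\lfloor Qt\rfloor+r)\cdot z}{Q}\Bigr)\Bigr|
\le\bigl(3(2J/\theta)^J\bigr)^mH^{2-J}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $[-\theta/4,1-3\theta/4]$, convolved $J$ times with the uniform density on $[-\theta/(4J),\theta/(4J)]$. Then $\chi=1$ on $[0,1-\theta]$, and $\chi$ is supported in $[-\theta/2,1-\theta/2]$. Its transform $\hat\chi(\xi)=\int\chi(x)\ex(-\xi x)\,dx$ is an explicit product of sinc functions and a phase factor, and
\[
|\hat\chi(\xi)|\le\min\bigl\{1,(2J/(\pi\theta|\xi|))^J\bigr\}.
\]
Let $0\le\sigma<1$. Since $|r-\sigma|\ge(1+|r|)/3$ for $|r|\ge2$, we have
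\begin{equation}\label{eq:decay}
|\hat\chi(r-\sigma)|\le(2J/\theta)^J(1+|r|)^{-J},\qquad r\in\Z.
\end{equation}
The Fourier series of $\chi(x)\ex(\sigma x)$ on the unit interval $[-\theta/2,1-\theta/2]$ gives
\[
\ex(\sigma x)=\sum_{r\in\Z}\hat\chi(r-\sigma)\ex(rx),\qquad 0\le x\le1-\theta .
\]
Use this with $\sigma_\nu=Qt_\nu-\lfloor Qt_\nu\rfloor$ and $x=z_\nu/Q$, and multiply over $\nu$. With $c_r(t)=\prod_\nu\hat\chi(r_\nu-\sigma_\nu)$, the sum in \eqref{eq:grid} extended over all of $\Z^m$ equals $\ex(t\cdot z)$. Finally,
\[
\sum_{r\in\Z^m}\prod_\nu(1+|r_\nu|)^{-2}=(\pi^2/3-1)^m\le3^m .
\]
This gives the bound on $|\cH|$ and, with \eqref{eq:decay}, the bound on the omitted terms.
\end{proof}

\subsection{The algorithm}

The grid size $Q$ must be large compared with $1/\theta$, so that the stencil is small. On the other hand, the factors in Lemma~\ref{lem:kron} must be small, so that their saving outweighs the oversampling. A product of small primes meets both requirements.

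Fix $d\ge1$, $0<\eta\le1$ and $A>0$, and put $J=2+\lceil4(A+1)/\eta\rceil$. Let $Q=p_1\cdots p_\kappa$ be the product of the first $\kappa$ primes, and put
\[
p=p_\kappa,\qquad\theta=p^{-2},\qquad q=\lceil(1-\theta)Q\rceil .
\]
We fix $\kappa\ge2$ so large that
\begin{equation}\label{eq:kappa}
3\cdot16^\kappa\le q^{\eta/(4d)},\qquad 3(2J/\theta)^J\le q^{1/d}.
\end{equation}
This is possible because $q\ge\kappa!/2$, while $p\le2^\kappa$ by Bertrand's postulate. Choose integers $b_\nu$ with $\sum_\nu b_\nu Q/p_\nu=1$. For integers $s$ and $z$,
\begin{equation}\label{eq:crt}
\ex(sz/Q)=\prod_{\nu=1}^\kappa\ex(b_\nu sz/p_\nu).
\end{equation}
Thus $F_Q$ equals $F_{p_1}\otimes\dots\otimes F_{p_\kappa}$, up to permutations of the rows and columns.

The input consists of integer sources $y_j\in[B]^d$ and real targets $x_i\in\R^d$. Put $m=d\lceil\log_qB\rceil$ and $H=B^{\eta/4}$.

\begin{center}\textbf{Description of the algorithm}\end{center}
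\begin{enumerate}[label=(\roman*)]
\item Let $z_j\in[q]^m$ list the base-$q$ digits of the coordinates of $y_j$. Let $t_i\in\R^m$ list the coordinates of $x_i$, multiplied by the corresponding powers of $q$. Then $x_i\cdot y_j=t_i\cdot z_j$.
\item List the grid points $s=(\lfloor Qt_i\rfloor+r)\bmod Q$, for all $i$ and all $r\in\cH$.
\item At these points, compute $\hat\rho(s)=\sum_j\ex(s\cdot z_j/Q)\rho_j$. By \eqref{eq:crt}, this is an instance of Lemma~\ref{lem:kron} with $n=\kappa m$ and $|\cX|=Q^m$.
\item Return $\sum_{r\in\cH}c_r(t_i)\,\hat\rho(\lfloor Qt_i\rfloor+r)$ for each $i$.
\end{enumerate}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:fourier}
Fix $d\ge1$, $\eta>0$ and $A>0$. There is a $\delta>0$ such that, for any $N$ sources $y_j\in[B]^d$ and $N$ targets $x_i\in\R^d$, the matrix $[\ex(x_i\cdot y_j)]$ can be applied with accuracy $B^{-A}$ in $O(NB^\eta+B^{d-\delta})$ operations.
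\end{theorem}

\begin{proof}
We may assume $\eta\le1$. Note that $q^m\le(qB)^d$ and that $q$ is a constant. By \eqref{eq:kappa}, the error in \eqref{eq:grid} is at most $qB\cdot B^{-(A+1)}=O(B^{-A})$. Also by \eqref{eq:kappa},
\begin{equation}\label{eq:fan}
16^n|\cH|\le(3\cdot16^\kappa)^mH^2=O(B^{3\eta/4}).
\end{equation}
Since $Q\le q/(1-\theta)\le qe^{2\theta}$, $\kappa\ge2$ and $m\ge\ln B/\ln q$, we have
\begin{equation}\label{eq:core}
e^{-2n/p^2}Q^m\le q^me^{-2(\kappa-1)\theta m}=O(B^{d-2\delta}),\qquad\delta=\theta/\ln q .
\end{equation}
Steps (i), (ii) and (iv) cost $\tO(N|\cH|)$. The submatrix in step (iii) has size $N|\cH|$, so that step costs $\tO(NB^{3\eta/4}+B^{d-2\delta})$.
\end{proof}

\section{Kernel splitting for general phases}\label{sec:general}

A nonlinear phase destroys the Kronecker structure. We shall see that it does so through one diagonal factor at each level of a butterfly with a bounded number of levels. We split each of these factors into a low-rank part and a sparse part. The low-rank part can be absorbed into the input and the output. The sparse part cuts the butterfly into two shorter ones, both of which are again undersampled.

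\subsection{Splitting a polynomial phase}

\begin{lemma}\label{lem:twiddle}
Fix $d_1,d_2,k\ge1$, $0<\eta\le1/2$ and $A>0$. There is a $\delta>0$ such that, for every real polynomial $P$ of degree at most $k$,
\begin{equation}\label{eq:twiddle}
\ex(P(x,y))=\sum_{r=1}^Rf_r(x)g_r(y)+S(x,y)+O(B^{-A}),\qquad x\in[B]^{d_1},\ y\in[B]^{d_2},
\end{equation}
where
\[
R\le B^\eta,\qquad\sum_r|f_r(x)|\le B^\eta,\qquad|g_r(y)|\le1,\qquad|S(x,y)|\le2B^\eta,
\]
and $S$ has $O(B^{d_1+d_2-\delta})$ nonzero entries. These entries and the functions $f_r,g_r$ can be tabulated in $O(B^{d_1+d_2-\delta})$ operations. No constant depends on the coefficients of $P$.
\end{lemma}

\begin{proof}
The idea is to choose the phase modulo one so that it is small for most pairs.

Write $P(x,y)=\sum_\alpha P_\alpha(x)y^\alpha$, and expand each integer $y^\alpha\le B^k$ in binary. This gives
\[
P(x,y)=v(x)\cdot z(y),\qquad v(x)\in\R^n,\quad z(y)\in\{0,1\}^n,
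\]
with $n\le c\lambda$, where $\lambda=\ln B$ and $c\ge1$ is a constant. Fix $\beta\in(0,1)$, and then an integer $Z\ge3$, such that
\begin{equation}\label{eq:beta}
\beta\ln(2\pi ec/\beta)\le\eta/3,\qquad 4\pi ec/(Z\beta)\le e^{-A/\beta}.
\end{equation}
Let $b=\lfloor\eta\lambda/(3\ln Z)\rfloor$, so that $2^b\le Z^b\le B^{\eta/3}$. Pad $v$ and $z$ with zeros so that $b$ divides $n$, with $n\le2c\lambda$. Divide the coordinates into $n/b=O(1)$ blocks of length $b$.

\emph{Choice of the phase.} For a shift $\tau\in Z^{-1}[Z]^n$, let $w(x)\in[-\frac12,\frac12)^n$ be congruent to $v(x)+\tau$ modulo $\Z^n$. Then
\[
\ex(P(x,y))=\ex(-\tau\cdot z(y))\,\ex(w(x)\cdot z(y)).
\]
Call $(x,y)$ \emph{exceptional} for a block if the sum of $w_\nu(x)z_\nu(y)$ over the block exceeds $b/Z$ in absolute value.

For uniformly random $\tau$ and fixed $x$, the $w_\nu(x)$ are independent. Each is uniform on $Z$ points of $[-\frac12,\frac12)$ with spacing $1/Z$, so its mean is at most $1/(2Z)$ in absolute value. By \eqref{eq:hoeffding}, a given pair is exceptional for a given block with probability at most
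\[
2e^{-b/(2Z^2)}=O(B^{-2\delta}),\qquad\delta=\eta/(12Z^2\ln Z).
\]
For each block, some choice of its part of $\tau$ therefore leaves only $O(B^{d_1+d_2-2\delta})$ exceptional pairs. To find it, group the $y$ by the $2^b$ patterns of $z(y)$ on the block. Then count the exceptional pairs for each of the $Z^b$ choices, by running over all $x$ and all patterns. This costs $\tO(B^{d_2}+B^{d_1+2\eta/3})$. The same groups let us list the exceptional pairs for the best choice at constant cost per pair.

\emph{The low-rank part.} Let $T$ be the Taylor polynomial of $\ex$ at zero of degree $\ell=\lfloor\beta\lambda\rfloor$. If a pair is not exceptional for any block, then $2\pi|w\cdot z|\le4\pi c\lambda/Z$. By \eqref{eq:beta},
\[
|\ex(w\cdot z)-T(w\cdot z)|\le\Bigl(\frac{4\pi ec\lambda}{Z(\ell+1)}\Bigr)^{\ell+1}\le B^{-A}.
\]
Using $z_\nu^2=z_\nu$, expand
\[
T(w(x)\cdot z)=\sum_{I}f_I(x)\prod_{\nu\in I}z_\nu,\qquad\text{and put}\qquad
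g_I(y)=\ex(-\tau\cdot z(y))\prod_{\nu\in I}z_\nu(y).
\]
Here $I$ runs over the sets of at most $\ell$ coordinates. Both the number of these sets and $\sum_I|f_I(x)|$ are at most
\[
\sum_{j\le\beta\lambda}\frac{(2\pi c\lambda)^j}{j!}
\le\Bigl(\frac{2\pi c}{\beta}\Bigr)^{\beta\lambda}\sum_{j\ge0}\frac{(\beta\lambda)^j}{j!}
=\Bigl(\frac{2\pi ec}{\beta}\Bigr)^{\beta\lambda}\le B^{\eta/3}.
\]
With Horner's rule, all the $f_I$ and $g_I$ are tabulated in $\tO((B^{d_1}+B^{d_2})B^{\eta/3})$ operations.

\emph{The sparse part.} Let $S=\ex(-\tau\cdot z)\bigl(\ex(w\cdot z)-T(w\cdot z)\bigr)$ on the exceptional pairs, and $S=0$ elsewhere. Each entry is at most $1+B^{\eta/3}$ in absolute value and costs $\tO(1)$ from this formula. Since $d_1,d_2\ge1$ and $\eta\le1/2$, the total cost is $\tO(B^{d_1+d_2-2/3}+B^{d_1+d_2-2\delta})$.
\end{proof}

\subsection{The multilevel splitting}

\begin{definition}
Let $s=(s_1,\dots,s_D)$ and $t=(t_1,\dots,t_D)$, with all $s_l,t_l\in[B]^d$. A \emph{chained kernel} of depth $D$ and degree $k$ is a matrix
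\begin{equation}\label{eq:chain}
G(s,t)=\ex\Bigl(\sum_{l=1}^Ds_l\cdot\Omega t_l\Bigr)\prod_{l\in\Lambda}\ex\bigl(P_l(s_1,\dots,s_l,t_{l+1},\dots,t_D)\bigr),
\end{equation}
where $\Omega$ is a real $d\times d$ matrix, $\Lambda\subset\{1,\dots,D-1\}$, and the $P_l$ are real polynomials of degree at most $k$.
\end{definition}

\begin{proposition}\label{prop:chain}
Fix $d,D,k\ge1$, $\eta>0$ and $A>0$. There is a $\delta>0$ such that any submatrix of size $N$ of any chained kernel of depth $D$ and degree $k$ can be applied with accuracy $B^{-A}$ in $O(NB^\eta+B^{dD-\delta})$ operations. No constant depends on $\Omega$ or on the $P_l$.
\end{proposition}

\begin{proof}
We use induction on $|\Lambda|$, for all $D$, $\eta$ and $A$ at once. If $\Lambda$ is empty, the claim is Theorem~\ref{thm:fourier} in dimension $dD$, with sources $t$ and targets $(\Omega^Ts_1,\dots,\Omega^Ts_D)$.

Otherwise pick $l\in\Lambda$. Write $s=(s',s'')$ and $t=(t',t'')$, where $s'$ and $t'$ consist of the first $l$ digits. Then
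\begin{equation}\label{eq:factor}
G(s,t)=\ex(P_l(s',t''))\,G^0(s,t),\qquad G^0(s,t)=G'_{t''}(s',t')\,G''_{s'}(s'',t'').
\end{equation}
Here $G'$ collects the first $l$ bilinear terms and the polynomials with index less than $l$, and $G''$ collects the other factors of $G^0$. For fixed $t''$, the matrix $G'_{t''}$ is a chained kernel of depth $l$. For fixed $s'$, the matrix $G''_{s'}$ is a chained kernel of depth $D-l$. The induction hypothesis applies to both, and to $G^0$.

The parameters are chosen in the following order.
\begin{enumerate}[label=(\alph*)]
\item Let $\delta_1$ be the exponent for $G^0$ with the parameters $\eta/2$ and $A+1$.
\item Split $\ex(P_l)$ by Lemma~\ref{lem:twiddle}, with the parameters $\eta_1=\min(\eta,\delta_1)/2$ and $A$. Let $\delta_2$ be the resulting exponent.
\item Let $\delta_3$ be an exponent for both $G'_{t''}$ and $G''_{s'}$, with the parameters $\eta_2=\min(\eta,\delta_2/2)$ and $A+1$.
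\end{enumerate}
The splitting costs $O(B^{dD-\delta_2})$. Since $|G^0|=1$, its error term contributes $O(B^{-A})\|\rho\|_1$.

The low-rank part contributes
\[
\sum_{r=1}^Rf_r(s')\sum_tG^0(s,t)\,g_r(t'')\rho(t).
\]
This requires at most $B^{\eta_1}$ applications of a submatrix of $G^0$. The cost is $O(NB^\eta+B^{dD-\delta_1/2})$, and the error is $O(B^{\eta_1-A-1})\|\rho\|_1$.

The sparse part contributes
\begin{equation}\label{eq:twostage}
\sum_{t''}G''_{s'}(s'',t'')\,\sigma(s',t''),\qquad
\sigma(s',t'')=S(s',t'')\sum_{t'}G'_{t''}(s',t')\rho(t',t'').
\end{equation}
For each of the $B^{d(D-l)}$ values of $t''$, we apply $G'_{t''}$ to the sources that end in $t''$. We compute only the rows $s'$ with $S(s',t'')\ne0$. The sizes of these submatrices add up to $O(N+B^{dD-\delta_2})$, so the total cost is
\[
O\bigl((N+B^{dD-\delta_2})B^{\eta_2}+B^{d(D-l)}B^{dl-\delta_3}\bigr)
=O\bigl(NB^\eta+B^{dD-\delta_2/2}+B^{dD-\delta_3}\bigr).
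\]
Next, for each of the $B^{dl}$ values of $s'$, we apply $G''_{s'}$ to the sparse vector $\sigma(s',\cdot)$. We compute only the targets that begin with $s'$. The same bound holds for the cost.

It remains to bound the error in \eqref{eq:twostage}. We have $|S|\le2B^{1/2}$. Hence the error in $\sigma(s',t'')$ is $O(B^{-A-1/2})\|\rho(\cdot,t'')\|_1$, and its sum over $t''$ is $O(B^{-A})\|\rho\|_1$. The computed vector $\sigma(s',\cdot)$ has $1$-norm $O(B^{1/2})\|\rho\|_1$, so the second stage also has error $O(B^{-A})\|\rho\|_1$. The claim follows with $\delta=\min(\delta_1/2,\delta_2/2,\delta_3)$.
\end{proof}

\subsection{Smooth kernels}\label{sec:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $D\ge2$ with $(2d+1)/(D+2)\le\eta$, and put
\[
k=\lceil(A+1)(D+2)\rceil,\qquad B=\lceil\omega^{1/(D+2)}\rceil .
\]
Then $\omega\le B^{D+2}=O(\omega)$. Divide the unit cube into $B^d$ boxes of side $1/B$. Consider one target box and one source box, with scaled coordinates $\xi,\zeta\in[0,1]^d$.

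\emph{Polynomial approximation.} Replace $a$ and $\Phi$ by the interpolants of Lemma~\ref{lem:interp}. This changes the kernel by $O(\omega B^{-k})=O(\omega^{-A})$. The amplitude becomes a polynomial with bounded coefficients, and $\omega\Phi/(2\pi)$ becomes
\begin{equation}\label{eq:phase}
\phi_1(\xi)+\phi_2(\zeta)+\xi\cdot M\zeta+\sum_{\substack{\alpha,\beta\ne0\\|\alpha|+|\beta|\ge3}}c_{\alpha\beta}\,\xi^\alpha\zeta^\beta,
\qquad M=O(B^D),\quad c_{\alpha\beta}=O(B^{D-1}).
\end{equation}
The first two terms only rescale the rows and the columns. We call a function $X(\xi)Y(\zeta)$ a \emph{bounded product} if $\sup|X|\sup|Y|=O(1)$.

\emph{Digits.} Let $s_1,\dots,s_D$ be the first $D$ base-$B$ digits of $\xi$. Let $t_D,\dots,t_1$ be those of $\zeta$, numbered in reverse. A coordinate equal to one has all its digits equal to $B-1$. The truncations
\[
\xi^{(l)}=\sum_{\nu=1}^lB^{-\nu}s_\nu,\qquad\zeta^{(l)}=\sum_{\nu=1}^lB^{-\nu}t_{D+1-\nu},\qquad 0\le l\le D,
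\]
differ from $\xi$ and $\zeta$ by $O(B^{-l})$.

\emph{Telescoping.} Let $f=\xi^\alpha$ and $g=\zeta^\beta$ with $\alpha,\beta\ne0$. Let $f_l$ and $g_l$ be their values at $\xi^{(l)}$ and $\zeta^{(l)}$. Since $f_0=g_0=0$,
\begin{equation}\label{eq:tele}
fg=\sum_{l=1}^{D-1}(f_l-f_{l-1})g_{D-l}+\sum_{l=1}^D(f_l-f_{l-1})(g-g_{D-l})+(f-f_D)g .
\end{equation}
We apply this to every mixed monomial in \eqref{eq:phase}, including the bilinear ones.

The $l$th term of the first sum is a polynomial in $s_1,\dots,s_l,t_{l+1},\dots,t_D$. We collect these terms, with their coefficients, in $P_l$. The last term of \eqref{eq:tele} is $O(B^{-D})$, so after multiplication by its coefficient it is a bounded product. The two factors of the $l$th term of the second sum are $O(B^{1-l})$ and $O(B^{l-D})$. If $|\alpha|+|\beta|\ge3$, this term therefore also gives a bounded product. For the bilinear part it gives
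\[
B^{-l}s_l\cdot M(\zeta-\zeta^{(D-l)})=B^{-D-1}s_l\cdot Mt_l+B^{-l}s_l\cdot M(\zeta-\zeta^{(D-l+1)}).
\]
The last term is a sum of $d^2$ bounded products, because $B^{1-l}B^DB^{l-D-1}=1$.

Thus, apart from $\phi_1$ and $\phi_2$, the phase \eqref{eq:phase} is the phase of a chained kernel $G(s,t)$ plus $O(1)$ bounded products. The kernel $G$ has depth $D$, degree at most $2dk$, and $\Omega=B^{-D-1}M$.

\emph{Separation of the remainder.} Replace the exponential of each bounded product by $O(\log\omega)$ terms of its Taylor series, and multiply out with the amplitude. On the given pair of boxes we obtain
\begin{equation}\label{eq:local}
K=\sum_{r}X_r(\xi)\,G(s,t)\,Y_r(\zeta)+O(\omega^{-A}),
\end{equation}
with $\tO(1)$ terms and $\sum_r\sup|X_r|\sup|Y_r|=O(1)$. The functions $X_r$ and $Y_r$ cost $\tO(1)$ per point.

\emph{Total cost.} Apply Proposition~\ref{prop:chain} to each term, with the parameters $1/2$ and $A(D+2)$, and let $\delta_1$ be its exponent. There are $B^{2d}$ pairs of boxes, and each point takes part in $B^d$ of them. The total cost is
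\[
\tO\bigl(NB^{d+1/2}+B^{2d}B^{dD-\delta_1}\bigr)=O(N\omega^\eta+\omega^{d-\delta}),\qquad\delta=\frac{\delta_1}{2(D+2)} .
\]
At each target, the error due to one source box is $O(\omega^{-A})$ times the $1$-norm of the charges in that box. These errors add up to $O(\omega^{-A})\|\rho\|_1$.
\end{proof}

\subsection{Singular kernels on curves and surfaces}

We now consider convolution kernels $K(x-y)$ in $\R^{d_0}$, with $K(z)=a(z)e^{i\omega\phi(z)}$ and $\phi$ real. We assume that, for some $\sigma\ge0$, all $\alpha$ and all $z\ne0$,
\begin{equation}\label{eq:symbol}
|\partial^\alpha\phi(z)|\le C_\alpha|z|^{1-|\alpha|},\qquad|\partial^\alpha a(z)|\le C_\alpha|z|^{-\sigma-|\alpha|}.
\end{equation}
The Helmholtz kernel $e^{i\omega|z|}/|z|$ satisfies this with $\sigma=1$. The planar kernel $H_0^{(1)}(\omega|z|)$ satisfies it with $\sigma=1/2$, uniformly for $\omega\ge1$. Indeed, the $j$th derivative of $e^{-it}H_0^{(1)}(t)$ is $O(t^{-1/2-j})$ on $(0,\infty)$.

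Let $\Gamma\subset\R^{d_0}$ be the union of finitely many images of $[0,1]^d$ under $C^\infty$ bi-Lipschitz charts. Edges, corners and intersections are allowed. A point of $\Gamma$ is given by a chart and a parameter value.

\begin{theorem}\label{thm:singular}
Fix $\Gamma$, the constants in \eqref{eq:symbol}, $\eta>0$ and $A>0$. There is a $\delta>0$ such that the following holds for $\omega\ge1$. Suppose that $N$ sources and $N$ targets lie on $\Gamma$, and that each distance $|x_i-y_j|$ is either zero or at least $\omega^{-A}$. Then the matrix $[K(x_i-y_j)]$, with the entries of coincident pairs set to zero, can be applied with accuracy $\omega^{-A}$ in $O(N\omega^\eta+\omega^{d-\delta})$ operations.
\end{theorem}

\begin{proof}
We may assume $\eta\le1$, and it suffices to treat one target chart and one source chart. Let $C_0$ bound their bi-Lipschitz constants. Call a pair of dyadic parameter cubes of side $r$ \emph{far} if the images of their centers are at least $2C_0\sqrt d\,r$ apart. Start from the pair of unit cubes. Replace every pair that is not far by the pairs of its children, and discard pairs with no source or no target. Stop when $3C_0\sqrt d\,r\le\omega^{-A}$. The remaining pairs that are not far then contain only coincident points. There are $O(\log\omega)$ levels, and each required interaction belongs to exactly one far pair.

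The images of the two cubes in any generated pair are within $O(r)$ of each other. By the bi-Lipschitz property, each cube belongs to $O(1)$ pairs. Hence a level has $O(\min(N,r^{-d}))$ pairs, and their point counts add up to $O(N)$.

On a far pair, $|x-y|$ is comparable to $r$. Scale both cubes to unit size. By \eqref{eq:symbol} and the chain rule, all derivatives of $r^\sigma a(x-y)$ and $\phi(x-y)/r$ are then bounded uniformly over the pairs. Put $\epsilon=\eta/(2d)$ and $\omega_r=\max(\omega r,\omega^\epsilon)$. Apply Theorem~\ref{thm:main} with frequency $\omega_r$, phase $\omega\phi/\omega_r$, amplitude $r^\sigma a$, and the parameters $\eta/2$ and $A(1+\sigma)/\epsilon$. Let $\delta_1$ be its exponent. Since $1/r=O(\omega^A)$, the accuracy for $K$ is $r^{-\sigma}\omega^{-A(1+\sigma)}=O(\omega^{-A})$.

A level with $\omega r\ge\omega^\epsilon$ costs
\[
O\bigl(N\omega^{\eta/2}+r^{-d}(\omega r)^{d-\delta_1}\bigr)=O(N\omega^{\eta/2}+\omega^{d-\epsilon\delta_1}).
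\]
Any other level costs $O(N\omega^{\eta/2}+N\omega^{\epsilon d})=O(N\omega^{\eta/2})$. Summing over the levels gives the result, with $\delta=\epsilon\delta_1/2$.
\end{proof}

\section{Further results}\label{sec:further}

\subsection{The kernel matrix as a low-rank plus a sparse matrix}

The splitting behind the algorithm also exists at the Nyquist rate. There the kernel matrix can be a multiple of a unitary matrix of order about $\omega^d$, as it is for the DFT.

\begin{theorem}\label{thm:split}
In the setting of Theorem~\ref{thm:main}, suppose that the sources are at least $1/\omega$ apart. Then, possibly with a smaller $\delta>0$,
\[
[K(x_i,y_j)]=W+R+E,
\]
where $W$ has rank $O(\omega^{d-\delta})$, each row of $R$ has $O(\omega^\eta)$ nonzero entries, and the entries of $E$ are $O(\omega^{-A})$.
\end{theorem}

\begin{proof}
Say that a matrix has \emph{type} $(r_1,r_2)$ if, up to the required entrywise error, it is the sum of a matrix of rank $O(r_1)$ and a matrix with $O(r_2)$ nonzero entries per row. We follow the three stages of the algorithm.

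In each of the four blocks in Lemma~\ref{lem:kron}, the matrix has entries $\sum_{s\le x,\,s\le y}L(x,s)U(s,y)$, where $L=\bigotimes L_\nu$, $U=\bigotimes U_\nu$ and $|x|,|y|\le\mu$. The terms with $|s|\le\mu-n$ form a matrix of rank at most $e^{-2n/p^2}|\cX|$. In the other terms, both $x-s$ and $y-s$ have weight less than $n$. They give at most $16^n$ nonzero entries per row. Gridding combines $|\cH|$ rows. By \eqref{eq:fan} and \eqref{eq:core}, the matrix in Theorem~\ref{thm:fourier} with distinct sources has type $(B^{d-\delta},B^\eta)$.

Next, a chained kernel has type $(B^{dD-\delta},B^\eta)$. This follows by the induction in Proposition~\ref{prop:chain}, with the parameters chosen as in (a) and (b). The low-rank part of \eqref{eq:twiddle} gives at most $B^{\eta_1}$ diagonal rescalings of $G^0$, whose sum has type $(B^{dD-\delta_1/2},B^\eta)$. By \eqref{eq:factor}, each nonzero entry of $S$ contributes a matrix of rank one. Together these add $O(B^{dD-\delta_2})$ to the rank.

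Finally, consider \eqref{eq:local}. Sources with the same digits $t$ lie in a cube of side $B^{-D-1}\le B/\omega$, so there are $O(B^d)$ of them. Each pair of boxes therefore has type $(B^{dD-\delta'},B^{d+1/2})$ for some $\delta'>0$, up to logarithmic factors. Summing over the pairs multiplies the rank by at most $B^{2d}$ and the number of entries per row by at most $B^d$. Since $B^{2d+1}=O(\omega^\eta)$, the claim follows.
\end{proof}

For the DFT matrix of order $V$, this gives rank $O(V^{1-\delta})$ with $O(V^\eta)$ entries per row. The saving in rank is a power, in contrast to \cite{DL}, but our splitting is approximate while theirs is exact.

\subsection{Smoothness is needed}

A bound on the second derivatives of $\Phi$ is enough to make the kernel nonoscillatory on pairs of boxes of side $\omega^{-1/2}$, after a rescaling of rows and columns. Tree-based methods are built on this property. It does not suffice for a power saving.

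\begin{proposition}
For $A>d/2$ and $\eta<d/2$, Theorem~\ref{thm:main} is false with $k=2$.
\end{proposition}

\begin{proof}
Let $n=\lfloor\sqrt\omega\rfloor$, and place $N=n^d$ sources and targets at the centers of the boxes of side $1/n$. Take $a=1$ and all $\rho_j=1$. Let $\psi$ be real, smooth and supported in $(-\frac12,\frac12)^{2d}$, with $\psi(0)=1$. The phases
\[
\Phi_{ij}(x,y)=x\cdot y+\pi\omega^{-1}\psi\bigl(n(x-x_i),n(y-y_j)\bigr)
\]
have uniformly bounded $C^2$ norms, and the $N^2$ perturbations have disjoint supports. Replacing $x\cdot y$ by $\Phi_{ij}$ changes $u_i$ by $2$ in absolute value, while the permitted error is $O(N\omega^{-A})=o(1)$. On the phase $x\cdot y$, a deterministic algorithm must therefore sample every support. This takes $N^2\ge2^{-2d}\omega^d$ operations, whereas $N\omega^\eta+\omega^{d-\delta}=o(\omega^d)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

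For smooth oscillatory kernels, the number of Nyquist samples is not a lower bound on the cost of summation. Once the sources and targets fall short of that number by a fixed power, so does the operation count, wherever the points lie. The gain comes from writing the kernel as a sum of low-rank and sparse matrices, in addition to compressing it block by block.

The result is asymptotic. We have not tried to optimize the exponents, and those given by the proofs are far too small to be observed in a computation. The triangular factors in Lemma~\ref{lem:kron} are not unitary, and we make no claim about stability in fixed precision. For the Helmholtz kernel, we claim an improvement over the FMM only on curves and surfaces, not for points that fill a volume.

Three questions seem natural. The first is the best possible dependence of $\delta$ on $\eta$, and in particular whether $\delta$ must tend to zero with $\eta$. The second is whether a power saving is possible with well-conditioned factors. The third is whether the exact DFT of every length admits the same bound, with no error term.

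\end{document}
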